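# Feature Subsampling Can Destroy Polynomial Convergence of Random Forests and Their Prediction Error Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study random forests grown with bootstrap samples, unmodified CART splits, and a random set of candidate covariates at each node. The covariates are independent and uniform, the noise is Gaussian, and the regression function is a smooth function of one covariate. When the dimension satisfies $\log n\ll p\le n^{o(1)}$, we prove that no forest that subsamples features attains a polynomial worst-case rate of convergence. This holds for every node size, depth limit, and number of trees, even if only one covariate is withheld at each node. The same lower bound applies to the out-of-bag bias correction and conditional prediction error distribution of Lu and Hardin. When all covariates are examined, the three estimators attain the rate $n^{-1/4+o(1)}$. The main step is to show that, despite their preference for end cuts, the subsampled trees have height $n^{o(1)}$.

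## 1. Introduction

Random forests (Breiman, 2001) are often chosen when a response $Y$ depends on a few covariates hidden among many. Users then want both a prediction $\hat\varphi(x)$ and an assessment of its error. Lu and Hardin (2021) base this assessment on the conditional prediction error distribution

$$F_E(e\mid x)=\Pr\big(Y-\hat\varphi(X)\le e\mid X=x\big).$$

They estimate it from the out-of-bag errors of observations that share leaves with $x$. A bias correction and prediction intervals follow by substitution.

Such estimates are local only if the leaves are narrow in the covariates that matter. Following Meinshausen (2006), Lu and Hardin secure this by assuming that splits are balanced and that every covariate is split with probability bounded away from zero. Their simulations use ordinary CART splits, with $\lfloor p/3\rfloor$ candidates per node and mostly irrelevant covariates. This leaves a basic question. Do the forests used in practice, and the error estimates built from them, converge at a rate governed by the relevant covariates alone?

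There is a plausible argument that they do. A relevant covariate should win whenever it is a candidate. When it is withheld, a split on noise tends to remove only a few observations from one end of the node, so little should be lost (Ishwaran, 2015).

This paper shows that the answer is no, and that feature subsampling is the cause. Let the regression function depend on one covariate and have any prescribed number of bounded derivatives. For $\log n\ll p\le n^{o(1)}$, we prove that the worst-case error is

$$\begin{cases}\text{at least }n^{-o(1)}&\text{with at most }p-1\text{ candidates per node, for every tuning},\\ \text{at most }n^{-1/4+o(1)}&\text{with all }p\text{ candidates and a suitable leaf size.}\end{cases}$$

Both statements hold for the prediction, the bias-corrected prediction, and the estimate of $F_E(e\mid x)$.

The mechanism is a race between covariates. CART resolves an oscillating function from the ends of the node inward, which takes many splits. Each time the relevant covariate is withheld, an irrelevant one is split instead. We show that $n^{o(1)}$ such splits exhaust the sample, however unbalanced the individual splits are. The tree therefore runs out of data before it has crossed the oscillations.

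Section 2 reviews earlier work, and Section 3 defines the estimators. Section 4 states the results, and Section 5 concludes. All proofs are in Appendix A.

## 2. Related Work

We discuss in turn work on prediction errors, on sparsity, and on lower bounds.

Lu and Hardin (2021) prove consistency of a sample-split version of their estimator. Elie-Dit-Cosaque and Maume-Deschamps (2022) prove consistency of conditional distribution estimates from bootstrap forests when the distribution varies little within leaves. Both results concern fixed dimension and give no rate. Wang et al. (2023) establish marginal coverage of out-of-bag intervals, which does not require the forest to be accurate.

Biau (2012) obtains a rate depending only on the number of relevant covariates for a simplified forest. For CART splits over all covariates, Scornet et al. (2015) show that the early splits concentrate on the relevant ones. In high dimension, Chi et al. (2022) prove polynomial rates with feature subsampling under a condition of sufficient impurity decrease. Without that condition, Klusowski and Tian (2024) obtain a logarithmic rate for additive models. Our result shows that smoothness cannot replace the condition of Chi et al. It also shows that the logarithmic rate cannot be improved to a polynomial one, even with one relevant covariate and independent features.

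Known lower bounds have other sources. Tan et al. (2022) show that honest trees do not exploit additivity. Tan et al. (2024) show that greedy splitting needs exponentially many observations to find certain interactions. Cattaneo et al. (2022) trace slow uniform convergence to the small leaves that end cuts produce, and Xu et al. (2026) study end cuts under weak signals. Chetverikov et al. (2026) prove inconsistency with one covariate and fixed node size. Our lower bound differs from these in three respects. It involves no interactions or sums of components. It concerns integrated error at every node size. And it disappears when feature subsampling is switched off.

It is also familiar that a small candidate set hurts when relevant covariates are rarely drawn (Hastie et al., 2009, Chapter 15). In our result the relevant covariate may be drawn with probability $1-1/p$.

The proofs borrow several standard ideas. The barrier points of Appendix A are a version of the slow points of Brownian motion (Kahane, 1985). We construct them by the second moment method for percolation on trees (Lyons, 1989). The final risk bound is a two-point argument in the manner of Le Cam, with a coupling of forests in place of a bound on the distance between samples.

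## 3. Setup and Notation

Let $(X_i,Y_i)$, $1\le i\le n$, be an i.i.d. sample in $[0,1]^p\times\mathbb R$, and let $X_0$ be an independent test point. Each of $B$ trees receives independent bootstrap counts $W_1,\dots,W_n$. Observation $i$ is in bag if $W_i>0$. For a set $V$ with volume $|V|$, write

$$N(V)=\sum_iW_i\mathbb 1(X_i\in V),\qquad S(V)=\sum_iW_iY_i\mathbb 1(X_i\in V).$$

Nodes are axis-parallel boxes. If a node with totals $N,S$ is split into children with totals $N',S'$ and $N'',S''$, the **gain** of the split is

$$\Gamma=\left|S'-\frac{N'S}{N}\right|\sqrt{\frac{N}{N'N''}}.\tag{1}$$

Thus $\Gamma^2$ is the decrease in the residual sum of squares (Breiman et al., 1984).

Besides $B$, the forest has three tuning choices.

- **Minimum leaf size $k\ge1$.** A split is *admissible* if each child has at least $k$ distinct in-bag observations. A node without an admissible split is a leaf.
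- **Stopping rule.** A node may also be declared a leaf by any fixed rule based on its depth and its in-bag counts, with or without multiplicity. This includes the usual node size and maximum depth parameters.
- **Number of candidates $q$**, commonly called `mtry`. At every other node, $q$ coordinates are drawn uniformly without replacement, and the admissible split of largest gain among them is made.

The threshold lies midway between two consecutive in-bag values, whose observations we call the *neighbours* of the split. Ties go to the coordinate drawn first and then to the smaller threshold. We regard the candidate lists as drawn in advance, one for each position in the binary tree.

A tree predicts $S(R)/N(R)$ in the leaf $R$. Let $\hat\varphi(x)$ be the average over all trees. Let $\hat\varphi^{(i)}$ be the average prediction at $X_i$ over the trees for which $i$ is out of bag, or zero if there are none.

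Let $c_i(x)$ be the fraction of trees in which $i$ is out of bag and shares a leaf with $x$. Put $d(x)=\sum_ic_i(x)$ and $v_i(x)=c_i(x)/d(x)$, with $v_i(x)=1/n$ if $d(x)=0$. The estimators of Lu and Hardin are

$$\hat F_E(e\mid x)=\sum_iv_i(x)\mathbb 1\big(Y_i-\hat\varphi^{(i)}\le e\big),\qquad \hat\varphi^{\rm BC}(x)=\hat\varphi(x)+\sum_iv_i(x)\big(Y_i-\hat\varphi^{(i)}\big).$$

We take $F_E$ conditionally on the fitted forest, since this version determines the coverage of the reported intervals. With $m$ the regression function, we study three risks:

$$\mathcal R_1=\mathbb E|\hat\varphi(X_0)-m(X_0)|,\qquad \mathcal R_2=\mathbb E|\hat\varphi^{\rm BC}(X_0)-m(X_0)|,$$

$$\mathcal R_3=\mathbb E\sup_e\big|\hat F_E(e\mid X_0)-F_E(e\mid X_0)\big|.$$

## 4. Theoretical Results

### 4.1 Rates of Convergence

We first specify a model that should favour the forest.

**Assumption 1.** *$X$ is uniform on $[0,1]^p$ and $Y=m(X)+\xi$, where $\xi$ is standard normal and independent of $X$. The function $m$ depends only on the first coordinate, and $|m|\le1$.*

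We write $m(x)$ and $m(x_1)$ interchangeably. For an integer $r\ge1$, let $\mathcal M_r$ consist of the functions whose derivatives of orders $0,\dots,r$ are bounded by one.

Next, we relate the dimension to the sample size through a large constant $C_0$.

**Assumption 2.** *$n\ge C_0$ and $C_0\log n\le p\le n^{1/C_0}$.*

In other words, the sample size may be anything from a power of $p$ to an exponential in $p$. If $p/\log n\to\infty$ and $\log p=o(\log n)$, the assumption eventually holds for every $C_0$.

**Theorem 1.** *For every $r\ge1$ and $\gamma\in(0,1)$ there is a constant $C_0$ such that the following hold under Assumptions 1 and 2, for each $j\in\{1,2,3\}$.*

*(a) If $1\le q\le p-1$, then for every $k$, every stopping rule, and every $B$,*
$$\sup_{m\in\mathcal M_r}\mathcal R_j\ \ge\ n^{-\gamma}.$$

*(b) If $q=p$, $k=\lceil\sqrt n\rceil$, and there is no further stopping rule, then for every $B$,*
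$$\sup_{m\in\mathcal M_r}\mathcal R_j\ \le\ n^{-1/4+\gamma}.$$

Part (a) covers the usual choices $q=\lfloor p/3\rfloor$ and $q=\lfloor\sqrt p\rfloor$. Since $\gamma$ is arbitrary, no degree of smoothness yields a positive exponent. The cases $j=2,3$ show that the out-of-bag errors, weighted by the same leaves, neither remove nor estimate the resulting error at a polynomial rate. Part (b) is included to isolate the cause, and we have not optimized its exponent.

### 4.2 The Height of the Trees

Part (a) rests on the following property of the trees. It needs no smoothness and applies to fully grown trees.

**Theorem 2.** *For every $\varepsilon>0$ there is a constant $C_0$ such that, under Assumptions 1 and 2, a tree with $q\le p-1$ has height at most $n^\varepsilon$ with probability at least $1-n^{-9}$.*

A split may remove a single observation, so the only deterministic bound on the height is of order $n$. The proof has three parts.

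1. Every large node has an irrelevant coordinate whose central split has, by chance, a large gain.
2. Until the node has changed appreciably, every split on that coordinate must have a large gain too. Noise does not contain long runs of adjacent pieces that all have large gains, so the coordinate can be split only a few times.
3. Because candidates are drawn at random, a bound on the number of splits on one coordinate gives a bound on the number of all splits.

## 5. Conclusion

Feature subsampling is the device that distinguishes random forests from bagging, and it is commonly invoked to ensure that every covariate gets split. We have shown that it can instead deprive the only relevant covariate of the splits it needs. Withholding one candidate per node is enough to remove every polynomial worst-case rate, both for the prediction and for its out-of-bag error analysis.

The result has limits. It is a worst-case statement: the unfavourable function depends on $n$, the constants are large, and the tuning is not chosen from the data. We do not determine whether the true rate is logarithmic. The condition $p\ge C_0\log n$ supplies the chance split in the first part of the proof. Whether polynomial convergence also fails in fixed dimension, with $p=2$ and $q=1$ for example, remains open.

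## Appendix A. Proofs of Theorems 1 and 2

Put $L=\log n$ and $\omega=p^6$. By enlarging $C_0$, we can make $n$ large and $\omega$ smaller than any given power of $n$. Constants $c,C$ do not depend on $n$, $p$, $m$, or the tuning. An event is *negligible* if its probability is eventually below every power of $n$.

The gain is unchanged when a constant $\mu$ is subtracted from the responses. Hence (1) holds with $D=S-\mu N$ in place of $S$, and

$$\Gamma^2\le D'^2/N'+D''^2/N''.\tag{2}$$

Define $Z(V)=\big|N(V)-n|V|\big|+\big|S(V)-n\int_Vm\big|$. We use one routine bound throughout.

**Lemma 1.** *Fix a function $g$ with $|g(y)|\le1+|y|$. Outside a negligible event, $\max_iW_i\le L$, $\max_i|Y_i|\le L$, between $n/2$ and $3n/4$ observations are in bag, and*

$$\Big|\sum_iw_i\big\{g(Y_i)\mathbb 1(X_i\in V)-\mathbb E[g(Y)\mathbb 1(X\in V)]\big\}\Big|\le\tfrac12\omega\sqrt{1+n|V|}.$$

*Here $V$ is any box or difference of two boxes, and $w_i$ is any of $W_i$, $\mathbb 1(W_i>0)$, $\mathbb 1(W_i=0)$, and $1$. In particular, $Z(V)\le\omega\sqrt{1+n|V|}$ outside a negligible event.*

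**Proof.** The first three claims are standard tail bounds. Given the counts, Bernstein's inequality bounds the sum for a fixed $V$ by $CL(\sqrt{n|V|z}+z)$, except with probability $2e^{-z}$. Take $z=pL^2$ and a union bound over the sets with corners in $n^{-3}\mathbb Z^p$. Any other $V$ differs from one of these within $4p$ grid slabs of width $n^{-3}$. Applying the same bound to $1+|y|$ on those slabs adds at most $Cp^2L^3\le Cp^5$. ∎

We also need to pass from one tree to the forest. Suppose each tree is *faulty* with probability at most $n^{-8}$. Given that observation $i$ is out of bag, this probability is at most $4n^{-8}$. By Markov's inequality, the following holds except with probability $O(n^{-4})$:

> (F) Faulty trees make up at most a fraction $n^{-3}$ of the forest and, for each $i$, of the trees for which $i$ is out of bag.

Under (F) and $\max|Y_i|\le L$, faulty trees affect each prediction by $O(Ln^{-3})$. If every other tree has an out-of-bag observation in the leaf of $x$, faulty trees carry $O(n^{-2})$ of the weight $\sum_iv_i(x)$.

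### Proof of Theorem 1(b)

Work on the event of Lemma 1, where every node has $n|A|\ge k/2$. The two children of a split on a coordinate $l\ge2$ have the same average of $m$. By (2), such a split has gain at most $C\omega$.

On any path, take the first node that is a leaf or is split on a coordinate $l\ge2$. It has the form $I\times[0,1]^{p-1}$. Let $a$ be the left end of $I$ and $\bar m$ the average of $m$ on $I$. Each $t\in I$ either lies within $Ck/n$ of an end of $I$ or defines an admissible split of gain at most $C\omega$. In both cases,

$$\Big|\int_a^t(m-\bar m)\Big|\le C\omega n^{-1/2}.$$

Since $m$ is 1-Lipschitz and attains the value $\bar m$, it follows that $\sup_I|m-\bar m|\le C\omega^{1/2}n^{-1/4}$. By Lemma 1, the tree is uniformly within $C\omega n^{-1/4}$ of $m$.

Each leaf has at least $ck$ out-of-bag observations, whose noise variables are independent of the tree. By the Dvoretzky–Kiefer–Wolfowitz inequality and a Gaussian tail bound, their empirical distribution function and mean are within $L/\sqrt k$ of those of $\xi$. This holds in all leaves outside a negligible event.

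Now apply (F). All three losses are $O(\omega n^{-1/4})$ except with probability $O(n^{-4})$. The exceptional event contributes less than this by the Cauchy–Schwarz inequality. ∎

### Proof of Theorem 1(a)

Choose $\varepsilon>0$ with $4\varepsilon r(10r+20)<\gamma$. Put

$$M=4\lceil n^{4\varepsilon}\rceil,\qquad M'=8M^{10r+20},\qquad N_0=M^{2r+3},\qquad N_*=\max(k,N_0)\sqrt M.$$

Take $C_0$ so large that Theorem 2 applies and $\omega\le M^{1/4}$.

Let $\psi$ be a smooth function of period one that vanishes near the integers and satisfies $\psi(z+\frac12)=-\psi(z)$. Require also that $0\le\psi\le1$ on $[0,\frac12]$ and $\psi=1$ on $[\frac18,\frac38]$. Let $J=[\frac14,\frac34]$, and let $P$ be the set of $z\in J$ for which the fractional part of $Mz$ lies in $[\frac18,\frac38]$. Define

$$m_0(z)=\alpha_0\psi(Mz),\qquad h(z)=\alpha_1\psi(M'z)\mathbb 1(z\in P),\qquad m_\pm=m_0\pm h,$$

where $\alpha_0=c_rM^{-r}$ and $\alpha_1=c_rM'^{-r}$. The set $P$ is a union of periods of $\psi(M'\cdot)$, so $h$ is smooth. For small $c_r$, the functions $m_0$ and $m_\pm$ belong to $\mathcal M_r$. It suffices to bound each risk below by $c\alpha_1$ for one of them.

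We treat $\mathcal R_2$ and $\mathcal R_3$ together. Let $g(y)$ be either $y$ or $y$ clipped to $[-1,1]$, and set

$$\hat\theta(x)=\sum_iv_i(x)\,g\big(Y_i-\hat\varphi^{(i)}+\hat\varphi(x)\big),\qquad\theta(t)=\mathbb E\,g(t+\xi).$$

The function $\theta$ is odd, and $c\le\theta'\le1$ on $[-1,1]$. For the first choice of $g$, $\hat\theta=\hat\varphi^{\rm BC}$. For the second, integration by parts gives

$$|\hat\theta(x)-\theta(m(x))|\le2\sup_e|\hat F_E(e\mid x)-F_E(e\mid x)|.$$

#### Big Nodes Are Split Only near the Ends of the First Coordinate

Call a node $A$ *big* if $n|A|\ge N_*$. A *block* is the first node on a path that is a leaf or is not big. Let $m\in\{m_0,m_+,m_-\}$, and work on the events of Lemma 1 and Theorem 2.

Consider a big node $A=(a,b]\times Q$ with $b-a\ge\frac12$. Put $\kappa=\frac{\alpha_0}{2M}\int_0^{1/2}\psi$. The integral of $m_0$ over any interval is at most $2\kappa$ in absolute value. Since $\alpha_1=o(\kappa)$ and $\omega/\sqrt{N_0}=o(\kappa)$, a split at $t$ on the first coordinate has

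$$S'-\frac{N'S}N=n|Q|\Big\{\int_a^tm_0-\frac{t-a}{b-a}\int_a^bm_0+o(\kappa)\Big\}.$$

Let $\tau_0=4/\sqrt M$. A split at distance $\tau\ge\tau_0$ from the nearer end is admissible and has gain at most $C\kappa\sqrt{n|Q|/\tau}$. On the other hand, some $t\in[a+\tau_0,a+\tau_0+1/M]$ has $|\int_a^tm_0|\ge\kappa$, and hence gain at least $c\kappa\sqrt{n|Q|/\tau_0}$. So the best split on the first coordinate lies within $C/\sqrt M$ of an end.

There are at most $n^\varepsilon$ splits on a path. Put $\eta=Cn^\varepsilon/\sqrt M=o(1)$. Induction on the depth gives

$$\text{no big node is split on the first coordinate within }[\eta,1-\eta].\tag{3}$$

#### Large Leaves

Suppose $k>N_0$, and take $m=m_0$. Every leaf $R$ has $n|R|\ge N_0/2$. So its in-bag and out-of-bag averages are within $o(\alpha_0)$ of their population values. In particular, all tree predictions are $O(\alpha_0)$.

Consider a leaf whose first side meets $(\eta,1-\eta)$. By (3), the first side of its block has length at least $\frac12$. Either the leaf is its block, or the block has volume below $k\sqrt M/n$ while the leaf has volume at least $k/(2n)$. In both cases the first side of the leaf has length at least $1/(4\sqrt M)$.

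The functions $m_0$ and $\theta\circ m_0$ integrate to zero over each period, so their averages on this leaf are $O(\alpha_0/\sqrt M)$. Hence the prediction and the out-of-bag average of $g(Y_i)$ in the leaf are $o(\alpha_0)$. If the first side also meets $J$, only a fraction $o(1)$ of the out-of-bag observations in the leaf have first coordinate outside $(\eta,1-\eta)$.

By (F), with probability tending to one and for all $x$ with $x_1\in J$,

$$|\hat\varphi(x)|+\Big|\sum_iv_i(x)g(Y_i)\Big|+\sum_iv_i(x)|\hat\varphi^{(i)}|=o(\alpha_0).$$

Thus $\hat\theta(x)=o(\alpha_0)$ as well. But $|m_0|=\alpha_0$ on at least half of $J$. All three risks are therefore at least $c\alpha_0\ge c\alpha_1$.

#### Small Leaves: A Coupling

Suppose now that $k\le N_0$, so that $N_*\le M^{2r+4}$. We couple samples from $m_+$ and $m_-$ so that the two forests differ by much less than the two regression functions.

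Let $\iota$ exchange, by translation, the two halves of each period of $\psi(M'\cdot)$ in $P$, and let it fix all other points. It preserves Lebesgue measure. Since $m_0$ is constant on $P$, we have $m_-=m_+\circ\iota$.

Let $\mathcal G$ be generated by the test point, the bootstrap counts, the candidate lists, and all the data except the exact values of those $X_{i1}$ that lie in $J$. These variables have the same law under $m_+$ and $m_-$. We work on the $\mathcal G$-measurable event $\max|Y_i|\le L$.

Given $\mathcal G$, the hidden coordinates are independent, with densities $f_{i,\pm}(z)\propto\exp\{-(Y_i-m_\pm(z))^2/2\}$ on $J$. These densities are at most $3$, and $f_{i,-}=f_{i,+}\circ\iota$. Draw the sample under $m_+$. Then independently *move* each hidden coordinate $z$ to $\iota(z)$ with probability

$$\big(1-f_{i,-}(z)/f_{i,+}(z)\big)_+\le3\alpha_1L.$$

The new density is $\min(f_{i,+},f_{i,-})+(f_{i,-}-f_{i,+})_+=f_{i,-}$. So the result is a sample under $m_-$.

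Define a *restricted* tree by two changes to the algorithm.

- In a big node, a split on the first coordinate is barred if its threshold, or the first coordinate of one of its neighbours, lies in $J$. A node left without a split becomes a leaf.
- A block with more than $2N_*$ observations becomes a leaf.

By (3) and Lemma 1, under either law a tree equals its restricted version except with probability $n^{-8}$. By induction from the root, the blocks of a restricted tree, and the observations in each, are $\mathcal G$-measurable. They are therefore the same for the two samples. Call a block *small* if it has at most $2N_*$ observations. All other blocks are leaves.

A *collision* in a small block is a triple $i,j,j'$ of its points, including the test point if present, such that $i\notin\{j,j'\}$, one of the three is moved, and

$$\big|X_{i1}-\tfrac12(X_{j1}+X_{j'1})\big|\le1/M'$$

in the first sample. We allow $j=j'$. Conditioning on the other members of the triple confines the moved one to an interval of length at most $4/M'$. So, given $\mathcal G$, a block has a collision with probability at most

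$$\rho=CN_*^3\alpha_1L/M'.$$

Each move has length $1/(2M')$. Without a collision, the moves change neither the order of the points in the block nor the side of any possible threshold on which a point lies. The block is then divided into the same groups of points in both samples. For the two restricted forests, with all quantities evaluated at $X_0$ and $\Delta$ denoting their difference, this gives

$$\mathbb E\big[|\Delta\hat\varphi|\,\big|\,\mathcal G\big]\le2L\rho,\qquad\mathbb E\big[|\Delta\hat\varphi^{(i)}|\,\big|\,\mathcal G\big]\le2L\rho,\qquad\mathbb E\Big[\sum_i|\Delta c_i|\,\Big|\,\mathcal G\Big]\le2N_*\rho.\tag{4}$$

#### Small Leaves: The Risk Bound

Use the restricted forest under $m_+$ as a reference, with weights $v_i$ and denominator $d$ at $X_0$. Its value of $\hat\theta$ differs from that of any other forest with the same responses by

$$|\Delta\hat\theta|\le|\Delta\hat\varphi|+\sum_iv_i|\Delta\hat\varphi^{(i)}|+\frac{6L}d\sum_i|\Delta c_i|.\tag{5}$$

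Let $G$ be the event that $|h(X_0)|=\alpha_1$, $d\ge c_1$, and $\max|Y_i|\le L$. We claim that $\Pr(G)\ge c$ for a small constant $c_1$.

The first condition holds on a set of volume at least $1/16$. A tree has at most $n$ leaves, so leaves of volume below $1/(32n)$ cover at most half of that set. In an unrestricted tree, each larger leaf contains an out-of-bag observation with probability at least $c$, since the out-of-bag data are independent of the tree. Hence $\mathbb E[\min(d,1);|h(X_0)|=\alpha_1]\ge c$, which proves the claim.

On $G$, the weights have a $\mathcal G$-measurable upper bound. Let $c_i'$ be the part of $c_i$ contributed by trees in which the block of $X_0$ is not small. Let $c_i''$ be the fraction of trees in which that block is small and contains $X_i$. Then, with $0/0=0$,

$$v_i\le\bar v_i:=\frac{c_i'}{\sum_jc_j'}+\frac{c_i''}{c_1},\qquad\sum_i\bar v_i\le1+\frac{2N_*}{c_1}.$$

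Apply (5) to compare the reference with each of the two unrestricted forests. The terms in (4) contribute $O(LN_*\rho)$. Trees that differ from their restricted versions contribute $O(Ln\cdot n^{-8})$. Thus the unrestricted forests satisfy

$$\mathbb E\big[|\hat\varphi_+-\hat\varphi_-|+|\hat\theta_+-\hat\theta_-|;G\big]\le\frac{C\alpha_1L^2N_*^4}{M'}+CLn^{-7}=o(\alpha_1).$$

On $G$, the targets $m_+(X_0)$ and $m_-(X_0)$ differ by $2\alpha_1$, and their images under $\theta$ differ by at least $c\alpha_1$. By the triangle inequality, each risk is at least $c\alpha_1$ under one of $m_+$ and $m_-$. ∎

### Proof of Theorem 2

We first introduce some terms. A *frame* is a box $\bar A$ with corners in $n^{-3}\mathbb Z^p$. Its *core* is obtained by moving each face inward by a fraction $\delta/(2p)$ of the corresponding side, where $\delta=\omega^{-2}$. The core has at least $1-\delta$ of the volume.

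Fix a frame and a coordinate $l\ge2$. Let $\bar Q$ and $Q^\circ$ be the projections of the frame and its core onto the other coordinates. Let $\mathcal Q$ be the family of boxes $Q$ with $Q^\circ\subset Q\subset\bar Q$. A *piece* is a box $I\times Q$, where $I$ is an interval in coordinate $l$ and $Q\in\mathcal Q$. The average $\mu_Q$ of $m$ over a piece does not depend on $I$.

Put $D=S-\mu_QN$. A piece is *$\Lambda_0$-strong* if $|D|>\Lambda_0\sqrt N$. A *chain* is a sequence of strong pieces whose intervals are disjoint and consecutive. Their cross-sections $Q$ may differ.

We prove the bound $n^{3\varepsilon}$ for $\varepsilon\in(0,1)$, which suffices. Lemma 3 below gives a constant $\Lambda_0$ such that every chain has at most $T=p^{10}n^\varepsilon$ pieces. Put $\Lambda=2\Lambda_0+3$, and call a split *weak* if its gain is below $\Lambda$. We work on the events of Lemmas 1, 3, and 4.

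#### Dividing a Path into Epochs

Follow the path of an in-bag observation as long as $n|A|\ge\max(p^{30},100k)$. After that point at most $Cp^{30}$ splits remain, since each removes at least $k$ observations.

An epoch begins at a node $A$. Its frame is the smallest frame containing $A$, and it continues while the nodes contain the core. The first node that does not contain the core begins the next epoch. All sides have length at least $1/n$, so each completed epoch multiplies the volume by at most $1-\delta/(4p)$. There are therefore at most $p^{15}$ epochs.

Consider a split on a coordinate $l\ge2$ that does not end its epoch. Let primes refer to the piece removed. Lemma 1 gives $N'/N\le C\delta/p$ and $|D|\le C\omega\sqrt N$. Hence

$$\Gamma\le\sqrt{\frac N{N''}}\left(\frac{|D'|}{\sqrt{N'}}+\sqrt{\frac{N'}N}\,\frac{|D|}{\sqrt N}\right)\le2\left(\frac{|D'|}{\sqrt{N'}}+1\right).$$

So if the split is not weak, the removed piece is strong. Successive such splits at the same face form a chain.

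#### One Coordinate Is Never Weak

By Lemma 4, the first node $A$ of the epoch has a coordinate $l_*\ge2$ and a central threshold whose gain exceeds any prescribed constant. We check that the gain at this threshold changes by $O(1)$ during the epoch.

Write the gain as $\sqrt{N'N''/N}\,|D'/N'-D''/N''|$. During the epoch each child loses volume at most $2\delta|A|$. By Lemma 1 for differences of boxes, its centred totals change by at most

$$\omega\sqrt{1+2\delta n|A|}=O\big(\sqrt{n|A|}\big).$$

The mean $\mu_Q$ changes by $O(\delta)$, and the counts change by a factor $1+O(\delta)$. These last two changes affect the gain by $O(\delta\omega)$.

With a suitable constant in Lemma 4, the gain therefore stays above $\Lambda$. The split also stays admissible, because $n|A|\ge100k$. Thus no split on $l_*$ in the epoch is weak, and there are at most $2T+1$ such splits.

#### Comparing the Numbers of Splits

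Condition on the data and the bootstrap counts, so that only the candidate lists are random. Suppose two indicators $U_t,U_t'$ attached to the $t$-th split on the path satisfy

$$\mathbb E[U_t\mid\text{past}]\le p\,\mathbb E[U_t'\mid\text{past}].$$

Then $\mathbb E[\exp(U_t/(4p)-U_t')\mid\text{past}]\le1$. Markov's inequality and a union bound show that, outside a negligible event,

$$\sum U_t\le4p\Big(\sum U_t'+L^2\Big)\tag{6}$$

on every segment of every path.

Suppose that at a given node, exactly $\nu$ coordinates have best gain below $\Lambda$, and $l_*$ is not among them. Then $\binom\nu q$ candidate sets produce a weak split. At least $\binom\nu{q-1}\ge\frac1p\binom\nu q$ produce a split on $l_*$. Apply (6), with $U_t$ indicating a weak split at such a node. It shows that an epoch has at most $CpT$ weak splits.

There are $2p$ faces, and each weak split interrupts at most one chain. So the epoch has at most $CpT^2$ splits on coordinates $l\ge2$.

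Finally, since $q\le p-1$, the first coordinate is withheld with probability at least $1/p$ at each node. By (6) again, the epoch has at most $Cp^2T^2$ splits in all. The height is at most $Cp^{17}T^2+Cp^{30}$, which is below $n^{3\varepsilon}$ for large $C_0$. ∎

### The Remaining Lemmas

For the next two lemmas, fix a frame and a coordinate $l\ge2$. Rescale that coordinate by the factor $n|\bar Q|$. It then ranges over a subinterval of $[0,n]$, and a piece $I\times Q$ has expected count between $|I|/2$ and $|I|$. Intervals extending beyond this range are intersected with it. Define

$$\|I\|=\sup\{Z(I'\times Q):I'\subset I\text{ an interval},\ Q\in\mathcal Q\}.$$

This quantity is subadditive when $I$ is cut into subintervals.

We use the *Poisson model*, in which the sample size is Poisson with mean $n$ and the counts $W_i$ are independent Poisson variables with mean one. Disjoint intervals then carry independent data, and the bound on $Z$ in Lemma 1 holds by the same proof. The bootstrap model is recovered by conditioning on the sample size and $\sum W_i$ both being $n$. This event has probability at least $c/n$, so negligible events remain negligible.

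A *$\lambda$-barrier* of an interval $I_0$ is a point $\beta$ in its middle three fifths such that

$$\|I\|\le\lambda\sqrt{1+|I|}\quad\text{for every closed interval }I\ni\beta\text{ with }|I|\le|I_0|/5.$$

Its existence depends only on the data in $I_0$.

**Lemma 2.** *In the Poisson model, $\mathbb E\|I\|^2\le C(1+|I|)$. Moreover, the probability that an interval $I_0$ with $|I_0|\ge1$ has a $\lambda$-barrier tends to one as $\lambda\to\infty$, uniformly in $n$, $p$, the frame, and $I_0$.*

**Proof.** We have $Z(I'\times Q)\le Z(I'\times\bar Q)+Z(I'\times(\bar Q\setminus Q))$. Doob's inequality handles the first term.

If $|I|\le\omega^2$, the second term is at most $2$ plus the sum of $W_i(1+|Y_i|)$ over $I\times(\bar Q\setminus Q^\circ)$. That set contains on average at most $\delta|I|\le1$ points, so the second moment is bounded.

If $|I|>\omega^2$, the second term is at most $\omega\sqrt{1+\delta|I|}\le\sqrt{2|I|}$ outside a negligible event. On that event, use the bound $2n+\sum_iW_i(1+|Y_i|)$ and the Cauchy–Schwarz inequality. This proves the first claim.

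For the second, let the two children of an interval be its second and fourth fifths. Consider the $2^J$ branches $I_0\supset\dots\supset I_J$, where in this proof $J$ is the first index with $|I_J|\le1$. Call a branch *open* if $\|I_J\|\le\lambda'\sqrt{1+|I_J|}$ and, for each $j<J$, both components of $I_j\setminus I_{j+1}$ have norm at most $\lambda'\sqrt{1+|I_j|}$. These $J+1$ conditions are independent, and each has probability at least $\pi=1-C/\lambda'^2$.

Let $\Xi$ be the average over branches of $\mathbb 1(\text{open})/\Pr(\text{open})$, so that $\mathbb E\,\Xi=1$. Suppose the last common interval of two branches is $I_j$. They share the conditions of index below $j$, and their conditions of index above $j$ involve disjoint sets. Dropping the two conditions of index $j$ shows that their joint probability is at most $\pi^{-j-2}$ times the product of their probabilities. Hence

$$\mathbb E\,\Xi^2\le\sum_{j\ge0}2^{-j-1}\pi^{-j-2}=\frac1{\pi(2\pi-1)}.$$

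An open branch therefore exists with probability at least $\pi(2\pi-1)$.

Let $\beta$ be the midpoint of $I_J$ on an open branch. Given $I\ni\beta$ with $|I|\le|I_0|/5$, let $j$ be the largest index with $I\subset I_j$. If $j=J$, then $\|I\|\le\sqrt2\lambda'$. Otherwise $|I|\ge|I_j|/25$, because $\beta$ lies in the middle three fifths of $I_{j+1}$. Subadditivity and $|I_J|>1/5$ give

$$\|I\|\le2\lambda'\sum_{i=j}^J\sqrt{1+|I_i|}\le C\lambda'\sqrt{|I|}.$$

So $\beta$ is a $C\lambda'$-barrier. ∎

**Lemma 3.** *For every $\varepsilon\in(0,1)$ there is a constant $\Lambda_0$ such that, outside a negligible event, every chain of $\Lambda_0$-strong pieces, in every frame and every coordinate $l\ge2$, has at most $p^{10}n^\varepsilon$ pieces.*

**Proof.** Work in the Poisson model, and put $s=\lceil3/\varepsilon\rceil$. For $u\ge0$, call a dyadic interval of length $2^{u+s}$ *good* if its norm is at most $\lambda2^{u/2}$ and each of its $2^s$ dyadic subintervals of length $2^u$ has a $\lambda$-barrier. For fixed $u$, these events are independent. By Lemma 2, each fails with probability at most $\zeta(\lambda)$, where $\zeta(\lambda)\to0$ as $\lambda\to\infty$.

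Consider a nonempty piece whose interval $I$ lies in a good interval and has one of these barriers in its closure. Then $|D|\le Z\le3\lambda\sqrt{1+|I|}$. This follows from the barrier if $|I|\le2^u/5$, and from the bound on the norm otherwise. Also,

$$N\ge\max\big(1,\ |I|/2-3\lambda\sqrt{1+|I|}\big)\ge c_\lambda(1+|I|).$$

So the piece is not strong if $\Lambda_0=3\lambda/\sqrt{c_\lambda}$.

Say that a chain *visits* an interval if an endpoint of one of its pieces lies there. A chain visits at most two of the $2^s$ subintervals of a good interval. Otherwise a barrier would lie between two of its endpoints in that interval, and the piece covering the barrier would not be strong.

Let $U=\lceil\log_2n\rceil+1$, and let $V_u$ be the number of visited dyadic intervals of length $2^u$. Suppose that $V_0>2^{\varepsilon U}p^3$. Choose $u\in\{0,\dots,U\}$ maximizing $2^{\varepsilon u}V_u$, and write $V=V_u$. Then $V>p^3$, which forces $u+s\le U$, and

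$$V_{u+j}\le2^{-\varepsilon j}V\qquad(0\le j\le U-u).$$

This has two consequences. First, the visited intervals of length at least $2^u$ form a rooted subtree of the dyadic tree with at most $V/(1-2^{-\varepsilon})$ vertices. There are at most $e^{C_\varepsilon V}$ such subtrees. Second, $V_{u+s}\le V/8$. So at least $(V-2V_{u+s})/2^s\ge V/2^{s+1}$ visited intervals of length $2^{u+s}$ are not good.

For given $u$ and $V$, such a configuration therefore exists with probability at most

$$e^{C_\varepsilon V}\,2^V\,\zeta(\lambda)^{V/2^{s+1}}\le e^{-V},$$

once $\lambda$ is large in terms of $\varepsilon$. Sum over $V>p^3$, over $u$, and over the at most $e^{7pL}$ choices of frame and coordinate. The total is negligible.

Thus $V_0\le2^{\varepsilon U}p^3\le4p^3n^\varepsilon$ for every chain. Each strong piece contains an in-bag observation. By Lemma 1, at most $3\omega$ pieces of a chain begin in any unit interval. The chain has at most $3\omega V_0\le p^{10}n^\varepsilon$ pieces. ∎

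The last lemma is stated in the original coordinates and the bootstrap model.

**Lemma 4.** *For every $\Lambda_1$ there is a constant $C_0$ such that the following holds with probability at least $1-n^{-10}$. Every node $A$ with $n|A|\ge p^{30}$ has a split of gain at least $\Lambda_1$ on some coordinate $l\ge2$, at a threshold that leaves at least one eighth of the side to each child.*

**Proof.** We assign to each box $A$ with $|A|\ge1/n$ a list of intervals $(J_2,\dots,J_p)$. Let $\ell_l$ be the length of its $l$-th side.

- If $\ell_l\ge3/4$, take $J_l=[\frac38,\frac58]$ and $r_l=0$.
- Otherwise, take a dyadic interval $J_l$ of length $2^{-r_l}\ge\ell_l/8$ in the middle half of the side.

In both cases $J_l$ has length at least $\ell_l/8$ and lies at least $\ell_l/8$ from each end. Moreover $r_l\le9\log_2(1/\ell_l)$, so $\sum r_l\le K:=\lceil9\log_2n\rceil$. The number of possible lists is at most

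$$2^K\binom{p+K}K\le\exp\{CL\log(2+p/L)\}.\tag{7}$$

Fix a list. Let $\mathcal H$ be generated by the bootstrap counts, the candidate lists, and all the data except the exact values of those $X_{il}$ that lie in $J_l$, for $l\ge2$. Given $\mathcal H$, the hidden values are independent and uniform on their intervals.

Grow an auxiliary tree in which a split on $l\ge2$ is barred whenever one of its neighbours has $l$-th coordinate in $J_l$. A node left without a split becomes a leaf. Any permitted split on $l$ sends all the node's observations in $J_l$ to the same side. By induction from the root, the auxiliary tree is $\mathcal H$-measurable.

Let $A$ be a node of the actual tree that has this list and satisfies $n|A|\ge p^{30}$. On the event of Lemma 1, $A$ has in-bag observations on both sides of every $J_l$. Neither child of a barred split has this property, so no ancestor of $A$ used a barred split. Hence $A$ is also a node of the auxiliary tree.

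Now apply Lemma 1 to $\mathbb 1(y>1)$ and $\mathbb 1(y<-1)$. It shows that, for every $l\ge2$,

$$\#\big\{i:W_i>0,\ X_i\in A,\ X_{il}\in J_l,\ |Y_i-S/N|\ge1\big\}\ge cN,\qquad N\ge p^{30}/2.\tag{8}$$

Condition (8) is $\mathcal H$-measurable.

Given $\mathcal H$, fix an auxiliary node satisfying (8). By (1), the split at the midpoint of $J_l$ has gain at least

$$N^{-1/2}\Big|b_l+\sum_i\sigma_{il}W_i(Y_i-S/N)\Big|.$$

Here $b_l$ is $\mathcal H$-measurable, the sum runs over the node's observations in $J_l$, and the signs $\sigma_{il}$ are independent and fair.

Divide the terms into $t$ groups, each of variance at least $cN/(2t)$. By the Paley–Zygmund inequality, each group sum exceeds half its standard deviation, with the sign of $b_l$, with probability at least $3/32$. Taking $t=\lceil8\Lambda_1^2/c\rceil$ shows that the gain is at least $\Lambda_1$ with probability at least $\pi_1=(3/32)^t$.

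These events are conditionally independent over $l$, and the auxiliary tree has at most $2n$ nodes. So the probability that one of its nodes satisfies (8) but has no such split is at most $2n(1-\pi_1)^{p-1}$. Multiplying by (7) gives a bound below $n^{-11}$ when $p\ge C_0L$ and $C_0$ is large. Adding the negligible event of Lemma 1 completes the proof. ∎
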